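# Even Simpler Compression of Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Shirzad et al. (2024a) proved that the queries and keys of a bounded-depth, bounded-norm Transformer on an $n$-node graph can be narrowed to dimension $\mathcal O(\log n/\varepsilon^2)$. Each output then moves by $\mathcal O(\varepsilon)$, and each attention score changes by a factor $1+\mathcal O(\varepsilon)$. Their proof rests on the distributional Johnson–Lindenstrauss lemma, and so on concentration of measure. We give a short proof of the full theorem that uses no probability. In each layer we choose the projection that minimizes a sum of even powers of the dot-product errors. The first and second derivative tests, followed by Hölder's inequality, show that all these errors are small. The argument applies to every local minimizer and gives explicit constants.

## 1 Introduction

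Attention accounts for much of the cost of running a Transformer on a large graph. With $m$ attention edges and width $D$, the query–key products take $\mathcal O(mD)$ operations per layer, and $m$ may be far larger than the number of nodes $n$. Spexphormer (Shirzad et al., 2024a) reduces this cost by letting a narrow network decide which edges a wide network should keep. Its main theoretical support is Theorem E.4 of that paper: queries and keys of logarithmic dimension can reproduce both the attention scores and the outputs of a wide network.

The existing proof has two parts. The first compresses a finite set of vectors while preserving their dot products, and the second follows the resulting error through the layers. The difficulty lies in the first part, which is imported from the Johnson–Lindenstrauss (JL) lemma. Written out, it requires the distribution of a Gaussian projection, a moment generating function, two tail bounds, polarization and a union bound. Some form of this part is unavoidable, since the one-layer case of the theorem already implies dot-product compression (Appendix C).

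**Our approach.** We pick the projection $\mathbf M\in\mathbb R^{d\times D}$ by minimizing the sum of the $p$-th powers of the dot-product errors, for an even $p$ of order $\log n$. At a minimum, the derivative along the ray through $\mathbf M$ vanishes and the Laplacian is nonnegative. These two facts bound the $\ell_p$ norm of the errors by $\mathcal O(\sqrt{p/d})$ when $d\gtrsim p$. This single estimate covers every pair of vectors and both signs of the error.

The paper contributes: 1) a direct proof of dot-product compression by calculus; 2) a self-contained proof of the narrow attention theorem, in which passing through a layer takes three estimates; and 3) the guarantee that any local minimizers of the layer-wise losses give a valid narrow network.

## 2 Related Work

**Compressing graph Transformers.** The theorem is due to Shirzad et al. (2024a). It reappears with essentially the same proof as Theorem 3.3 of Shirzad et al. (2024b), who also narrow the other weight matrices under further assumptions. We keep their scheme of multiplying the query and key weights by a common matrix, one layer at a time. Our induction over layers is a shortened form of theirs. The new ingredient is the choice and analysis of that matrix.

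**Proofs of the JL lemma.** The lemma of Johnson and Lindenstrauss (1984) received elementary probabilistic proofs from Indyk and Motwani (1998) and Dasgupta and Gupta (2003). Kakade and Shakhnarovich (2009) present the Gaussian proof and its dot-product corollary. Engebretsen et al. (2002) derandomize the construction by conditional expectations. Jain (2026) obtains the sharp dimension $\mathcal O(\varepsilon^{-2}\log(2+\varepsilon^2n))$ by a longer argument that uses a matrix-valued Brownian motion.

**Embeddings from optimization.** Closest in aim to our lemma is the work of Tsikouras et al. (2024). They show that the maximum distortion has bad local minima, and then find JL matrices from second-order stationary points of an objective over Gaussian distributions. Their analysis starts from the Gaussian JL guarantee, so it does not replace a proof of that guarantee. The idea of bounding the quality of a rank-constrained local optimum through its second-order conditions appears in Montanari (2016) and Mei et al. (2017). We have not found it used to prove the JL bound.

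**Other.** Controlling a maximum by a power of logarithmic order is standard, and underlies moment proofs of JL such as that of Clarkson and Woodruff (2009). Our calculation is also a deterministic counterpart of the moment bounds in Stein's method (Chatterjee, 2007), as Appendix C explains.

## 3 Preliminaries and Notation

**The network.** We use the model for which Shirzad et al. (2024a) state their theorem. An arbitrary attention pattern $H$ gives each node $i\in[n]$ a nonempty neighborhood $\mathcal N_H(i)$. The input $X$ consists of the vectors $h_i^{(0)}\in\mathbb R^D$. For $0\le\ell<L$ and $j\in\mathcal N_H(i)$, the logits, attention scores and next representations are

$$
s_{ij}^{(\ell)}=\mathbf W_Q^{(\ell)}h_i^{(\ell)}\cdot\mathbf W_K^{(\ell)}h_j^{(\ell)},\qquad
a_{ij}^{(\ell)}=\frac{\exp s_{ij}^{(\ell)}}{\sum_{u\in\mathcal N_H(i)}\exp s_{iu}^{(\ell)}},\qquad
h_i^{(\ell+1)}=\Phi^{(\ell)}\Big(\sum_{j\in\mathcal N_H(i)}a_{ij}^{(\ell)}h_j^{(\ell)}\Big).
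$$

Here $\Phi^{(\ell)}(y)=\mathbf W_2^{(\ell)}\sigma(\mathbf W_1^{(\ell)}\mathbf W_V^{(\ell)}y)$ collects the value map and the feed-forward block, and $\sigma$ is any 1-Lipschitz activation. The output is $\mathcal T(X)_i=h_i^{(L)}$.

**Assumptions.** Vector norms are Euclidean. For constants $\alpha,\beta>0$, the wide network satisfies $\|h_i^{(\ell)}\|\le\sqrt\alpha$, and each of its $D\times D$ weight matrices has operator norm at most $\beta$. In particular, each $\Phi^{(\ell)}$ is $\beta^3$-Lipschitz.

## 4 Method

We build a narrow network $\widehat{\mathcal T}$ with the same input, attention pattern and maps $\Phi^{(\ell)}$ as $\mathcal T$. Hats mark its weights and activations.

**The loss.** Given $x_1,\dots,x_N\in\mathbb R^D$ with $N\ge2$, set $p=4\lceil\log_2N\rceil$. For $\mathbf M\in\mathbb R^{d\times D}$, define

$$
e_{ij}(\mathbf M)=\mathbf Mx_i\cdot\mathbf Mx_j-x_i\cdot x_j,\qquad
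f(\mathbf M)=\sum_{i,j=1}^N e_{ij}(\mathbf M)^p. \tag{1}
$$

**Narrowing a layer.** Once the layers before $\ell$ are built, the vectors $\hat h_i^{(\ell)}$ are known. Let $\mathbf M$ be a local minimizer of (1) for the $N=2n$ vectors

$$
\frac{\mathbf W_Q^{(\ell)}\hat h_i^{(\ell)}}{2\beta\sqrt\alpha},\qquad
\frac{\mathbf W_K^{(\ell)}\hat h_i^{(\ell)}}{2\beta\sqrt\alpha}\qquad(i\in[n]), \tag{2}
$$

and set $\widehat{\mathbf W}_Q^{(\ell)}=\mathbf M\mathbf W_Q^{(\ell)}$ and $\widehat{\mathbf W}_K^{(\ell)}=\mathbf M\mathbf W_K^{(\ell)}$.

### 4.1 Theoretical Underpinnings

For vectors in the unit ball and $d$ of order $\log N/\delta^2$, every local minimizer of (1) preserves all dot products to within $\delta$ (Lemma B.1). Each layer then enlarges the error bound by a factor depending only on $\alpha$ and $\beta$. For $L=\mathcal O(1)$, it follows that $d=\mathcal O(\log n/\varepsilon^2)$ gives output error $\mathcal O(\varepsilon)$ at every node and attention ratio $1+\mathcal O(\varepsilon)$ on every edge of every layer (Theorem B.2). Appendix B contains the whole proof and relies on none of the cited papers.

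## 5 Conclusion & Limitations

The narrow attention theorem follows from the optimality conditions of one polynomial per layer. The proof also identifies a concrete loss whose local minima all yield accurate attention scores.

Our projection is fitted to the given vectors, whereas a Gaussian projection can be drawn without seeing them. We do not bound the time needed to find a local minimizer, and we make no claim about training on the task loss. We also do not recover Jain's improvement of the logarithm for very small $\varepsilon$. As in the original theorem, only queries and keys are narrowed, the guarantee is for the given input, and the constants may grow exponentially with depth.

## A Notation Table

| Notation | Meaning |
|---|---|
| $n$, $L$ | Numbers of nodes and layers |
| $D$, $d$ | Query and key dimensions before and after narrowing |
| $\sqrt\alpha$, $\beta$ | Bounds on the representations and weights of $\mathcal T$ |
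| $s_{ij}$, $a_{ij}$ | Logit and attention score of node $i$ for neighbor $j$ |
| $e_{ij}$, $f$, $p$ | Dot-product error, loss and even exponent in (1) |
| $\nabla$, $\Delta$ | Gradient and Laplacian in the $dD$ entries of $\mathbf M$ |

## B Theory

### B.1 Preserving Dot Products

**Lemma B.1.** *The loss (1) attains its minimum. If $\|x_i\|\le1$ for all $i$, $0<\delta\le1$ and $d\ge8p/\delta^2$, then every local minimizer satisfies $|e_{ij}|\le\delta$ for all $i,j$.*

*Proof.* The loss is a continuous function of the tuple $(\mathbf Mx_1,\dots,\mathbf Mx_N)$, which ranges over a linear subspace of $\mathbb R^{dN}$. All its terms are nonnegative, and those with $i=j$ force it to infinity as the tuple grows. Hence the minimum is attained.

Fix a local minimizer $\mathbf M$ and let $z=f(\mathbf M)^{1/p}$, so that $|e_{ij}|\le z$ for all $i,j$. We may assume $z>0$.

*First derivative.* The derivative of $f(t\mathbf M)$ at $t=1$ is $2p\sum e_{ij}^{p-1}\,\mathbf Mx_i\cdot\mathbf Mx_j$, and it vanishes. Since $x_i\cdot x_j=\mathbf Mx_i\cdot\mathbf Mx_j-e_{ij}$, this gives

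$$
\sum_{i,j}e_{ij}^{p-1}\,x_i\cdot x_j=-z^p. \tag{3}
$$

*Second derivative.* Each $e_{ij}$ is quadratic in $\mathbf M$, with

$$
\nabla e_{ij}=\mathbf Mx_ix_j^{\mathsf T}+\mathbf Mx_jx_i^{\mathsf T},\qquad \Delta e_{ij}=2d\;x_i\cdot x_j .
$$

As $\|\mathbf Mx_i\|^2=\|x_i\|^2+e_{ii}\le1+z$, we have $\|\nabla e_{ij}\|_F^2\le4(1+z)$. The Laplacian of $f$ is nonnegative at a local minimum, so (3) yields

$$
0\le\frac{\Delta f}{p}
=(p-1)\sum_{i,j}e_{ij}^{p-2}\|\nabla e_{ij}\|_F^2+2d\sum_{i,j}e_{ij}^{p-1}\,x_i\cdot x_j
\le4p(1+z)\sum_{i,j}e_{ij}^{p-2}-2d\,z^p .
$$

By Hölder's inequality, $\sum e_{ij}^{p-2}\le(N^2)^{2/p}z^{p-2}\le2z^{p-2}$. Therefore

$$
z^2\le\frac{4p}{d}(1+z)\le\delta^2\,\frac{1+z}{2}.
$$

Since $\delta\le1$, this forces $z\le1$, and then $z\le\delta$. ∎

### B.2 Compressing the Network

**Theorem B.2** (Shirzad et al., 2024a, Theorem E.4, with explicit constants)**.** *Let $\mathcal T$ and $X$ be as in Section 3, let $0<\varepsilon\le1$, and put*

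$$
C=\max\{1,\ \beta^3(1+14\alpha\beta^2)\},\qquad
d=\left\lceil\frac{32\,C^{2L}\lceil\log_2(2n)\rceil}{\varepsilon^2}\right\rceil .
$$

*The network $\widehat{\mathcal T}$ of Section 4 has query and key matrices in $\mathbb R^{d\times D}$. For all $i\in[n]$, $j\in\mathcal N_H(i)$ and $0\le\ell<L$, it satisfies*

$$
\|\mathcal T(X)_i-\widehat{\mathcal T}(X)_i\|\le\sqrt\alpha\,\varepsilon,\qquad
\left|\log\frac{a_{ij}^{(\ell)}}{\hat a_{ij}^{(\ell)}}\right|\le14\alpha\beta^2\varepsilon .
$$

*In particular, for constant $\alpha,\beta,L$ we have $d=\mathcal O(\log n/\varepsilon^2)$, output error $\mathcal O(\varepsilon)$, and $a_{ij}^{(\ell)}/\hat a_{ij}^{(\ell)}=1+\mathcal O(\varepsilon)$.*

*Proof.* Let $\delta_\ell=C^{\ell-L}\varepsilon$, so that $\delta_\ell\le\varepsilon\le1$ for $0\le\ell\le L$. We show by induction that

$$
\|\hat h_i^{(\ell)}-h_i^{(\ell)}\|\le\sqrt\alpha\,\delta_\ell\qquad\text{for all }i. \tag{4}
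$$

The inputs agree, so (4) holds for $\ell=0$. Assume it for some $\ell<L$, and drop the index $\ell$.

*Logits.* We have $\|\hat h_i\|\le2\sqrt\alpha$, so the vectors (2) lie in the unit ball. Also $d\ge8p/\delta^2$, because $\delta\ge C^{-L}\varepsilon$. Write $\mathbf B=\mathbf W_Q^{\mathsf T}\mathbf W_K$, which has norm at most $\beta^2$. Lemma B.1 gives $|\hat s_{ij}-\hat h_i^{\mathsf T}\mathbf B\hat h_j|\le4\alpha\beta^2\delta$, and hence

$$
|\hat s_{ij}-s_{ij}|\le4\alpha\beta^2\delta+|\hat h_i^{\mathsf T}\mathbf B(\hat h_j-h_j)|+|(\hat h_i-h_i)^{\mathsf T}\mathbf Bh_j|\le7\alpha\beta^2\delta=:\eta .
$$

*Attention scores.* Fix $i$ and let $b_j=\hat s_{ij}-s_{ij}$. Let $a(t)$ be the softmax of $(s_{ij}+tb_j)_{j\in\mathcal N_H(i)}$. Then

$$
\left|\frac{a_j'(t)}{a_j(t)}\right|=\Big|b_j-\sum_u a_u(t)b_u\Big|\le2\eta,
$$

and so also $\sum_j|a_j'(t)|\le2\eta$. Integrating both bounds over $0\le t\le1$ gives

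$$
\left|\log\frac{a_{ij}}{\hat a_{ij}}\right|\le2\eta,\qquad\sum_j|\hat a_{ij}-a_{ij}|\le2\eta .
$$

The first is the claimed bound on the scores, since $2\eta\le14\alpha\beta^2\varepsilon$.

*Representations.* Since $\Phi$ is $\beta^3$-Lipschitz,

$$
\|\hat h_i^{(\ell+1)}-h_i^{(\ell+1)}\|
\le\beta^3\Big\|\sum_j\hat a_{ij}(\hat h_j-h_j)+\sum_j(\hat a_{ij}-a_{ij})h_j\Big\|
\le\beta^3\sqrt\alpha\,(\delta+2\eta)\le\sqrt\alpha\,C\delta .
$$

This proves (4) for $\ell+1$. The case $\ell=L$ is the bound on the outputs. ∎

No constant depends on $D$ or on the attention pattern. The factor $C^{2L}$ is exponential in the depth, as in the original paper. It can be moved from the dimension to the error: for $\varepsilon\le C^{-L}$, applying the theorem with $C^L\varepsilon$ gives $d=\lceil32\lceil\log_2(2n)\rceil/\varepsilon^2\rceil$.

## C Discussion

**Why dot-product compression is needed.** Take $x_1,\dots,x_N$ in the unit ball and add a node with feature $x_0=0$. Consider one layer with full attention and identity weights. For any narrow network on this input,

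$$
\log\frac{a_{ij}}{a_{i0}}=x_i\cdot x_j,\qquad
\log\frac{\hat a_{ij}}{\hat a_{i0}}=\widehat{\mathbf W}_Qx_i\cdot\widehat{\mathbf W}_Kx_j .
$$

The guarantee on attention ratios thus supplies two linear maps into dimension $\mathcal O(\log N/\varepsilon^2)$ that preserve all dot products up to $\mathcal O(\varepsilon)$. Every proof of the theorem establishes this JL-type statement, so a comparison of proofs should count the work behind it.

**What has been simplified.** The simplest earlier complete proof we know combines the argument of Shirzad et al. (2024a,b) with the Gaussian proof in Kakade and Shakhnarovich (2009). The two routes compare as follows.

| Step | Earlier proof | This proof |
|---|---|---|
| Choosing $\mathbf M$ | Gaussian matrix, reduced to the $\chi^2$ law | Minimizer of a polynomial |
| Bounding the error | Moment generating function and optimized Chernoff bounds for two tails | Two derivative tests and Hölder's inequality |
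| From norms to dot products | Polarization | Not needed |
| From one pair to all pairs | Union bound | Already covered by the error bound |
| Softmax | Upper and lower exponential bounds, linearized under a smallness condition | One derivative |
| Depth | Two-term recurrence, summed as a geometric series | One parameter, multiplied by $C$ |

**Relation to the Gaussian proof.** The proof of Lemma B.1 amounts to applying the operator $\mathcal L=\Delta-d\,\langle\mathbf M,\nabla\rangle$ to $f$. This is the Ornstein–Uhlenbeck generator for matrices with independent $N(0,1/d)$ entries. Stein's method would bound Gaussian moments through the integration-by-parts identity $\mathbb E[\mathcal Lf]=0$. To prove existence, one matrix with $\mathcal Lf\ge0$ is enough, and every local minimizer of $f$ is such a matrix.
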